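# Deterministic Multi-Index Filtering at Subpolynomial Cost for partially observed Stochastic Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential Bayesian estimation of the state and static parameters of a nonlinear stochastic heat equation driven by space-time white noise. The solution is observed with noise at finitely many points and at integer times. Multi-index Monte Carlo methods for this problem aim at the canonical cost $\varepsilon^{-2}$ for a mean square error $\varepsilon^2$. We prove that, for bounded Gevrey coefficients, a deterministic recursion attains this error at a cost smaller than every power of $1/\varepsilon$. For $N$ observations and $k$ unknown parameters, each update costs $N^{k/2}\exp(C\log^{1/3}(N/\varepsilon))$. The total cost, including all precomputation, is $O(N^{1+k/2+\delta}\varepsilon^{-\delta})$ for every $\delta>0$. The error is measured against the posterior of the undiscretized equation. We assume neither filter stability, nor identifiability, nor smallness of the nonlinearity.

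## 1. Introduction

A hidden signal $X$ solves a stochastic partial differential equation (SPDE) with an unknown parameter $\theta$, and noisy point values $Y_1,Y_2,\dots$ arrive one at a time. The task is to update expectations under the law of $(\theta,X_n)$ given $Y_{1:n}$.

Jasra, Law and Xu [1] approach this task by combining multi-index Monte Carlo (MIMC) [2] with SMC$^2$ [3]. Under a strong hypothesis on mixed differences, they obtain mean square error (MSE) $\varepsilon^2$ at cost $O(\varepsilon^{-2})$, with an unquantified dependence on $n$. In their example, a linear stochastic heat equation with point observations, the cost is $\varepsilon^{-3}$.

Later work has kept the canonical cost as its target. It was established for static inverse problems in [4]. For semilinear SPDEs without data, [5] proves mixed difference bounds which reach it, up to logarithms, when the solution is regular enough. For space-time white noise on the circle, the scheme of [6] produces one path with strong error $\varepsilon$ at cost $\varepsilon^{-5/3-\delta}$. An expectation computed from such paths still carries the Monte Carlo error.

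We show that $\varepsilon^{-2}$ is far from the true complexity of the problem. For a nonlinear version of the example in [1], the cost is $\varepsilon^{-o(1)}$. When $\theta$ is known, it is also $N^{o(1)}$ per observation. To our knowledge, a subpolynomial cost is new even for one prior expectation of such an equation at a fixed time.

The closest earlier approaches work with the Kolmogorov equation. Hermite–Galerkin methods are developed in [7]. Flandoli, Luo and Ricci [8] expand the solution in iterated Gaussian integrals and evaluate them by Monte Carlo. Our expansion in Appendix B is a form of theirs, and the new point is the cost of evaluating it. Rossi et al. [9] observed that fast convergence of a perturbation series can offset the cost of its terms, and obtained polynomial complexity in this way.

Several other ingredients have precedents.

- Splitting a filter into offline and online stages appears in [10].
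- Replacing unresolved variables by a memory term is the Mori–Zwanzig method [11]. We recover its kernels from correlations by the transfer tensor recursion of [12].
- The stability argument uses two norms, as in [13].
- The cubature uses ideas from multipole expansions [14], the shifting technique [15], graded quadrature [16] and Carathéodory recombination [17].

Section 2 explains the idea and Section 3 sets up the problem. Section 4 describes the algorithm and Section 5 states the results. The proofs are in the appendices.

## 2. High-Level Discussion of the Method

### 2.1 A small index set with memory

Expand the filter density in Hermite polynomials of the Fourier modes, and retain a total degree index set whose weights are the eigenvalues $\lambda_j\asymp j^2$. At level $m$ this set has only $\exp(O(m^{1/3}))$ elements.

We cannot simply discard the other coefficients, because the nonlinearity keeps feeding them. However, the part of the density that *stays* outside the index set for a unit of time is damped by $4^{-m}$. The retained coefficients therefore obey, up to an exponentially small error, a closed recursion whose memory is one observation interval. It suffices to take $m\asymp\log(N/\varepsilon)$.

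### 2.2 Computing the memory

The coefficients of the recursion are expectations over one unit of time. They are needed to accuracy $e^{-L}$, with $L$ slightly larger than $m$. Girsanov's formula expresses them as integrals over at most $L$ space-time points, which interact through singular kernels. Tensor quadrature would cost $L^{O(L)}$.

We split each configuration into a few blocks, separated by thin empty corridors with few points nearby. One block is small enough for tensor quadrature. Its interaction with the other blocks is captured by a short list of moments. We replace each block by a small cubature rule matching those moments, and take the product of these rules. This costs $\exp(O(L^{1-c}))$.

## 3. Rigorous Problem Formulation

### 3.1 Model

Let $A=\partial_x^2+a$ on $(0,1)$, with Dirichlet conditions and $a<\pi^2$. Then $Ae_j=-\lambda_je_j$, where $e_j(x)=\sqrt2\sin(j\pi x)$ and $\lambda_j=j^2\pi^2-a>0$.

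The parameter has prior density $\nu$ on $\Theta=[0,1]^k$. The case $k=0$ means that it is known. Given $\theta$, the signal is the mild solution of
$$
dX_t=\big(AX_t+f_\theta(X_t)\big)dt+\sigma_\theta\,dW_t,\qquad X_0\sim \mathcal N\big(0,\sigma_\theta^2(-2A)^{-1}\big).\tag{1}
$$
Here $W$ is a cylindrical Wiener process independent of $X_0$, and $\sigma_\theta>0$. The bounded Lipschitz function $f_\theta:\mathbb R\to\mathbb R$ acts pointwise.

Fix $\bar x_1,\dots,\bar x_r\in(0,1)$ and put $v(u)=(u(\bar x_1),\dots,u(\bar x_r))$. The observations are
$$
Y_n=O\,v(X_n)+\xi_n,\qquad n\ge1.\tag{2}
$$
The $\xi_n$ are independent standard Gaussian vectors, independent of $(\theta,X)$, with density $g\le1$. The $r\times r$ matrix $O$ may be singular, so some locations may be unobserved. For $|\varphi|\le1$, the target is
$$
\pi_n(\varphi)=\mathbb E\big[\varphi(\theta,v(X_n))\mid Y_{1:n}\big].
$$

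Cost counts arithmetic operations and comparisons on real numbers, evaluations of elementary functions, and evaluations of $f,\sigma,\nu,\varphi$. Constants $c,C>0$ depend only on the model and $\varphi$, and may change between occurrences.

### 3.2 Multi-Index Set

Fix $\theta$. After dividing $X$ by $\sigma_\theta$ and rescaling $f,O,\varphi$, we may take $\sigma_\theta=1$. We do so and suppress $\theta$, except when integrating over it. All bounds are uniform in $\theta$.

Let $\mu=\mathcal N(0,(-2A)^{-1})$, and write $\|\cdot\|_q$ for the $L^q(\mu)$ norm. Under $\mu$, the variables $u_j=\sqrt{2\lambda_j}\langle u,e_j\rangle$ are independent standard Gaussians. Their normalized Hermite polynomials $H_\alpha$, indexed by finitely supported $\alpha$, form an orthonormal basis of $L^2(\mu)$. For an integer $m$, set
$$
\mathcal I_m=\Big\{\alpha:\ \sum_j\lambda_j\alpha_j\le2m\Big\}.
$$
Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{H_\alpha:\alpha\in\mathcal I_m\}$, and let $\Pi^\perp=I-\Pi$.

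### 3.3 Multi-Index Identity with Memory

Let $P_t$ be the transition semigroup of (1), and let $T=P_{1/m}^*$ be the adjoint in $L^2(\mu)$. Write $g_n(u)=g(y_n-Ov(u))$. Define
$$
S_j\rho=\begin{cases}T(g_n\rho)&\text{if }j=nm+1,\ n\ge1,\\ T\rho&\text{otherwise.}\end{cases}
$$
With $\rho_0=1$ and $\rho_j=S_j\rho_{j-1}$, the unnormalized filter is
$$
\gamma_n(\varphi):=\mathbb E\Big[\varphi(v(X_n))\prod_{p=1}^ng_p(X_p)\Big]=\langle\varphi g_n,\rho_{nm}\rangle .
$$
Restoring $\theta$, we have $\pi_n(\varphi)=\bar\gamma_n(\varphi)/\bar\gamma_n(1)$, where $\bar\gamma_n(\varphi)=\int\nu(\theta)\gamma^\theta_n(\varphi)\,d\theta$. The denominator is the density of $Y_{1:n}$.

Put $U_{j,i}=S_j\cdots S_{i+1}$ and $V_{j,i}=\Pi^\perp S_j\cdots\Pi^\perp S_{i+1}$, with $U_{i,i}=V_{i,i}=I$. Induction on $j$ gives
$$
U_{j,i}=V_{j,i}+\sum_{l=i+1}^jV_{j,l}\,\Pi\,U_{l,i}.\tag{3}
$$
On the range of $\Pi$, define matrices and row vectors by
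$$
\mathsf C_{j,i}=\Pi U_{j,i}\Pi,\qquad K_{j,i}=\Pi S_jV_{j-1,i}\Pi,\qquad R^\varphi_{n,i}=\langle\varphi g_n,V_{nm,i}\Pi\,\cdot\,\rangle ,
$$
for $1\le j-i\le m$ and $0\le nm-i<m$ respectively. Applying $\Pi S_{j+1}$ or $\langle\varphi g_n,\cdot\rangle$ to (3) yields
$$
\begin{aligned}
K_{j,i}&=\mathsf C_{j,i}-\sum_{l=i+1}^{j-1}K_{j,l}\mathsf C_{l,i},\\
R^\varphi_{n,i}&=\langle\varphi g_n,T^{nm-i}\Pi\,\cdot\,\rangle-\sum_{l=i+1}^{nm}R^\varphi_{n,l}\mathsf C_{l,i}.
\end{aligned}\tag{4}
$$
Each of these objects involves at most one observation and at most one unit of time.

## 4. Computational Strategy

### 4.1 Offline Table

We approximate $g$ and $\varphi$ by trigonometric polynomials, as described in Appendix A. The inputs to (4) then become linear combinations, with explicit coefficients depending on the observation, of
$$
\mathbb E\big[H_\alpha(X_0)\,e^{\mathrm i\omega\cdot v(X_s)}H_\beta(X_t)\big],\qquad \alpha,\beta\in\mathcal I_m,\quad s\le t\ \text{ in }\{0,\tfrac1m,\dots,1\}.\tag{5}
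$$
The frequency $\omega$ runs over a set of size $m^C$ that does not depend on the data. We tabulate (5) once, by the method of Appendix B. Let $\widehat K$ and $\widehat R$ be the real parts of the results of (4) when this table is used.

### 4.2 Recursion

Starting from $c_0=1$, compute
$$
c_j=\sum_{i=j-m}^{j-1}\widehat K_{j,i}\,c_i,\qquad \widehat\gamma_n(\varphi)=\sum_{i=nm-m+1}^{nm}\widehat R^\varphi_{n,i}\,c_i .\tag{6}
$$
Terms with $i<0$ are omitted, here and below. Let $\mathsf Y=[-m,m]^r$.

**Algorithm 1.**

- **Initialize.** Set $m=\lceil2\log(N/\varepsilon)+C\rceil$. Take the quadrature rule on $\Theta$ given by Lemma 4, and compute the table (5) at each node.
- **Iterate.** On receiving $y_n$:
  1. If some observation so far lies outside $\mathsf Y$, return $0$.
  2. At each node, compute $c_j$ for $(n-1)m<j\le nm$, then $\widehat\gamma_n(\varphi)$ and $\widehat\gamma_n(1)$. Keep only $y_n$ and the last $m$ vectors $c_j$.
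  3. Integrate both estimates against $\nu$ with the quadrature rule. Return their ratio, clipped to $[-1,1]$, as $\widehat\pi_n(\varphi)$. Return $0$ if the denominator vanishes.

## 5. Theoretical Results

Call a function *Gevrey* if, for some $C$ and all $s\ge0$, its partial derivatives of order $s$ are uniformly bounded by $C^{s+1}(s!)^C$. We make one assumption.

**(A1)** The functions $(\theta,u)\mapsto f_\theta(u)$, $\sigma$, $\nu$ and $\varphi$ are Gevrey.

Admissible drifts include any multiple of $\sin u$, $\tanh u$ or $u/(1+u^2)$. They also include $u-u^3$ multiplied by a Gevrey cutoff.

**Theorem 1.** *Assume (A1). There is $C<\infty$ such that, for all $N\ge1$ and $\varepsilon\in(0,1/2)$, Algorithm 1 satisfies*
$$
\mathbb E\Big[\max_{n\le N}\big|\widehat\pi_n(\varphi)-\pi_n(\varphi)\big|^2\Big]\le\varepsilon^2 ,
$$
*where the expectation is over data generated by (1)–(2) with $\theta\sim\nu$. Its initialization costs at most*
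$$
N^{k/2}\exp\big(C\log^{0.995}(N/\varepsilon)\big).
$$
*After initialization, its memory and its cost per observation are at most*
$$
N^{k/2}\exp\big(C\log^{1/3}(N/\varepsilon)\big).
$$

The initialization rests on the next result, which involves no data. Let $\sigma=1$, and let $Z$ be the stationary solution of (1) with $f=0$.

**Theorem 2.** *Let $f$ be Gevrey and fix $C_0$. Let $L\ge2$ be an integer, let $s_0,s_1,s_2\in[0,1]$, and let*
$$
\ell(X)=\sum_{i=0}^2\Big(\sum_{j\le L}\zeta_{ij}\langle X_{s_i},e_j\rangle+\zeta_i'\cdot v(X_{s_i})\Big).
$$
*Suppose that the complex coefficients have modulus at most $L^{C_0}$ and that $\operatorname{Var}(\operatorname{Re}\ell(Z))\le L$. Then $\mathbb E e^{\ell(X)}$ can be computed deterministically within $e^{-L}$ at cost $\exp(CL^{0.994})$, where $C$ may depend on $C_0$.*

Theorem 1 is deduced from Theorem 2 in Appendix A. Theorem 2 is proved in Appendix B.

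### 5.1 Complexity Considerations

The total cost in Theorem 1 is $O(N^{1+k/2+\delta}\varepsilon^{-\delta})$ for every $\delta>0$. With one unknown parameter, such as the noise amplitude estimated in [1], it is $O(N^{3/2+\delta}\varepsilon^{-\delta})$.

The guarantee in [1] concerns a fixed data record, and Theorem 1 gives one of that kind too. Fix $N$, and let $E_l$ be the maximal error for $\varepsilon=4^{-l}$. Then $\mathbb E\sum_l4^lE_l^2<\infty$. Since the data have a positive density, $E_l\le C(y)2^{-l}$ for Lebesgue almost every record $y$, at cost $2^{o(l)}$.

The exponent $1/3$ cannot in general be lowered by a better low-rank approximation of $P_1$ on $L^2(\mu)$. For $f=0$ its singular values are $\exp(-\sum_j\lambda_j\alpha_j)$. Taking $\alpha_j\in\{0,1\}$ for $j\le cm^{1/3}$ shows that $\exp(cm^{1/3})$ of them exceed $e^{-m}$. This is not a lower bound for all filtering algorithms.

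## 6. Conclusion

Sequential inference for the model (1)–(2) has subpolynomial complexity in the accuracy, although the state is infinite-dimensional and the noise is white.

This is a statement about asymptotic complexity. The constants in Theorem 2 are very large, its exponent has not been optimized, and we report no numerical experiments. The online recursion is simple and can be run with any sufficiently accurate table. The proof uses a bounded drift, additive noise and one space dimension, and we do not know whether the theorem holds without these restrictions.

## Appendix A. Proof of Theorem 1

Throughout, $m$ exceeds a large constant. We use three standard facts.

**(F1) Girsanov's theorem** [18, Ch. 10]. Let $Z$ solve (1) with $f=0$ and the same initial condition as $X$. Then $\mathbb E\Phi(X_{[0,t]})=\mathbb E[\Phi(Z_{[0,t]})\mathcal E_t]$, where
$$
\mathcal E_t=\exp\Big(\int_0^t\!\!\int_0^1 f(Z)\,dW-\frac12\int_0^t\!\!\int_0^1 f(Z)^2\Big).
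$$
For $q\ge1$, we have $\mathbb E\mathcal E_t^q\le\exp(q(q-1)\|f\|_\infty^2t/2)$.

**(F2) Hypercontractivity** [19]. The semigroup $P^0_t$ of $Z$ satisfies $P_t^0H_\alpha=\exp(-t\sum_j\lambda_j\alpha_j)H_\alpha$. It is a contraction from $L^q(\mu)$ to $L^{q'}(\mu)$ when $q>1$ and $q'-1=e^{2\lambda_1t}(q-1)$. Also, $\|H_\alpha\|_4\le3^{|\alpha|/2}$.

**(F3) Trigonometric approximation.** Let $h$ be Gevrey on $\mathbb R^r$ and let $L$ be large. At cost $L^C$ one can compute a real trigonometric polynomial $h_L$ with $|h-h_L|\le e^{-L^2}$ on $[-L,L]^r$. It has at most $L^C$ frequencies, each of size at most $L^C$. Both $h_L$ and its coefficients are bounded by $C$.

To obtain (F3), multiply $h$ by a Gevrey cutoff vanishing outside $[-L-1,L+1]^r$ and extend with period $4L$. The Fourier coefficients are at most $C\exp(-c|\omega|^c)$, so trigonometric interpolation of degree $L^C$ suffices.

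**Lemma 1.**

(a) $|\mathcal I_m|\le\exp(Cm^{1/3})$.

(b) *On $L^2(\mu)$, $\|P_t\|\le e^{Ct}$ and $\|\Pi^\perp T\|\le1/4$. Moreover, $\|T\rho\|_1\le\|\rho\|_1$.*

(c) *For $\delta\in(0,1)$, $\|T^m\rho\|_2\le\delta\|\rho\|_2+C\delta^{-C}\|\rho\|_1$.*

*Proof.* (a) Since $\lambda_j\ge cj^2$, for every $s>0$,
$$
|\mathcal I_m|\le e^{2ms}\prod_j(1-e^{-s\lambda_j})^{-1}\le\exp(2ms+Cs^{-1/2}).
$$
Take $s=m^{-2/3}$.

(b) By (F1) and Cauchy–Schwarz,
$$
|P_th|^2\le e^{Ct}P_t^0|h|^2,\qquad |P_th-P^0_th|^2\le(e^{Ct}-1)P_t^0|h|^2 .
$$
Integrate against $\mu$, which is invariant for $P_t^0$. This bounds $\|P_t\|$ and gives $\|\Pi^\perp T\|\le e^{-2}+Cm^{-1/2}\le1/4$. The $L^1$ bound holds because $P_t$ is Markov.

(c) By (F1) and Hölder's inequality, $|P_1h|\le C(P_1^0|h|^{3/2})^{2/3}$. By (F2) with $q=4/3$, $P_1$ is therefore bounded from $L^2$ to $L^{3q'/2}$, and $3q'/2>2$. By duality and interpolation, $\|T^m\rho\|_2\le C\|\rho\|_1^c\|\rho\|_2^{1-c}$ for some $c\in(0,1)$. Apply Young's inequality. ∎

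**Lemma 2.** *The table (5) can be computed at cost $\exp(Cm^{0.995})$, accurately enough that for observations in $\mathsf Y$,*
$$
\|\widehat K_{j,i}-K_{j,i}\|\le4^{-m},\qquad \|\widehat R^\varphi_{n,i}-R^\varphi_{n,i}\|\le4^{-m}.
$$
*The size of the table, and the cost of (4) and (6) per observation, are at most $\exp(Cm^{1/3})$.*

*Proof.* All exact objects in (4) have bounded norm, by Lemma 1. Each recursion has at most $m$ steps, so small errors in the inputs are amplified by at most $C^m$. It therefore suffices to know the entries of the inputs within $e^{-m\log m}$.

These entries have the form $\mathbb E[H_\alpha(X_0)h(v(X_s))H_\beta(X_t)]$, where $h$ is $1$, $g(y-O\,\cdot)$ or $\varphi\,g(y-O\,\cdot)$. Replace $g$ and $\varphi$ using (F3) with $L=2m$. For $y\in\mathsf Y$, Gaussian tails show that $h\circ v$ changes by at most $e^{-cm^2}$ in $L^4(\mu)$. Since $|\alpha|,|\beta|\le Cm$, Hölder's inequality with (F1) and (F2) shows that the entry changes by at most $e^{Cm-cm^2}$. We are left with (5).

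Only modes $j\le j_0\le C\sqrt m$ occur in $\mathcal I_m$. The Hermite generating function is
$$
\exp\Big(\sum_{j\le j_0}(\zeta_ju_j-\zeta_j^2/2)\Big)=\sum_\beta\frac{\zeta^\beta}{\sqrt{\beta!}}H_\beta .
$$
Multiply it by $\sqrt{\alpha!}\,\zeta^{-\alpha}$ and average each $\zeta_j$ over the roots of unity of order $m^2$. The result is $H_\alpha$ plus the terms $\sqrt{\alpha!/\beta!}\,H_\beta$ with $\beta=\alpha+m^2\alpha'$ and $0\ne\alpha'\in\mathbb N_0^{j_0}$. These terms have total squared $L^2$ norm at most $Cj_0/(m^2)!$. They are negligible in (5), since $P_t$ is bounded on $L^2$.

Thus each entry of (5) is, up to a negligible error, a combination of $m^{4j_0}$ expectations $\mathbb Ee^{\ell(X)}$. The coefficients have total modulus at most $e^{Cm\log m}$, and $\operatorname{Var}(\operatorname{Re}\ell(Z))\le4j_0$. Theorem 2 with $L=\lceil m\log^2m\rceil$ gives the required accuracy and cost.

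The table has $m^C|\mathcal I_m|^2$ entries, and the online work is $m^C|\mathcal I_m|^3$. ∎

**Proposition 3.** *If $m\ge C+\log N$, then for $n\le N$,*
$$
\int_{\mathsf Y^n}|\widehat\gamma_n(\varphi)-\gamma_n(\varphi)|\,dy_{1:n}\le Ne^{-m}.
$$

*Proof.* A function $\rho$ at step $j$ may depend on those $y_n$ with $nm<j$. Let $[\rho]_q$ be the integral of $\|\rho\|_q$ as each of these observations ranges over $\mathsf Y$. We first show that
$$
[U_{j,i}\rho]_2\le m^C[\rho]_2\qquad\text{for all }i\le j.\tag{7}
$$
Each $S_j$ is a contraction for $[\cdot]_1$, because $\int g_n\,dy_n\le1$. Lemma 1(c), with $\delta=1/(2|\mathsf Y|)$, gives
$$
\int_{\mathsf Y}\|T^m(g_n\rho)\|_2\,dy_n\le\tfrac12\|\rho\|_2+m^C\|\rho\|_1 .
$$
Iterate this over complete observation intervals, and use $[\rho]_1\le[\rho]_2$. An incomplete interval at either end costs a factor of at most $C|\mathsf Y|$. This proves (7).

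Now define
$$
\widehat\rho_j=\sum_{i=j-m+1}^jV_{j,i}c_i,
$$
so that $c_j=\Pi\widehat\rho_j$. Splitting $S_j=\Pi S_j+\Pi^\perp S_j$ and using (6), we find
$$
\Delta_j:=\widehat\rho_j-S_j\widehat\rho_{j-1}=\sum_{i=j-m}^{j-1}(\widehat K_{j,i}-K_{j,i})c_i-V_{j,j-m}c_{j-m}.
$$
Lemma 1(b) gives $\|V_{j,j-m}\|\le4^{-m}$. At most one observation enters during $m$ steps. With Lemma 2, this yields
$$
[\Delta_j]_2\le m^C4^{-m}\max_{i<j}[\widehat\rho_i]_2.
$$
Since $\widehat\rho_j-\rho_j=\sum_{i=1}^jU_{j,i}\Delta_i$, (7) implies, for $j\le Nm$,
$$
[\widehat\rho_j-\rho_j]_2\le Nm^C4^{-m}\max_{i<j}[\widehat\rho_i]_2 .
$$
Also $[\rho_j]_2\le m^C$ by (7), and $Nm^C4^{-m}\le1/2$. Induction gives $[\widehat\rho_j]_2\le2m^C$. Hence $[\widehat\rho_j-\rho_j]_2\le Nm^C4^{-m}$, with a larger $C$.

Finally,
$$
|\widehat\gamma_n(\varphi)-\gamma_n(\varphi)|\le\|\widehat\rho_{nm}-\rho_{nm}\|_2+4^{-m}\sum_{i=nm-m+1}^{nm}\|c_i\|_2.
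$$
Integrate over $\mathsf Y^n$ and use $m^C4^{-m}\le e^{-m}$. ∎

**Lemma 4.** *There is an explicit positive quadrature rule on $\Theta$, with total weight one and at most $m^CN^{k/2}$ nodes, that integrates $\theta\mapsto\nu(\theta)\gamma_n^\theta(\varphi)$ with error at most $Ce^{-m}$ in $L^1(dy_{1:n})$, for every $n\le N$.*

*Proof.* We claim that, in each coordinate of $\theta$ and for $s\ge1$,
$$
\int\big|\partial^s\big(\nu(\theta)\gamma_n^\theta(\varphi)\big)\big|\,dy_{1:n}\le(Cs)^{Cs}N^{s/2}.\tag{8}
$$
The process $\tilde X=X/\sigma_\theta$ has drift $\tilde f(u)=f_\theta(\sigma_\theta u)/\sigma_\theta$. By (A1), its $\theta$-derivatives satisfy $|\tilde f^{(j)}(u)|\le(Cj)^{Cj}(1+|u|)^j$. Since $\lambda_1>0$ and $\tilde f$ is bounded, $\tilde X$ differs from a stationary Gaussian solution by a uniformly bounded function. Its point values therefore have $L^q$ norms at most $C\sqrt q$, uniformly in time.

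By (F1), the law $\mathbb P_\theta$ of $(\tilde X_{[0,n]},Y_{1:n})$ has a density $e^{\mathcal L(\theta)}$ with respect to $\operatorname{Law}(Z)\otimes dy$. Write $o_p=Ov(\tilde X_p)$. Differentiating $\mathcal L$ and expressing the result through the noises $W,\xi$ of $\mathbb P_\theta$ gives
$$
\begin{aligned}
\mathcal L^{(j)}={}&\iint\tilde f^{(j)}(\tilde X)\,dW+\sigma^{(j)}\sum_{p\le n}o_p\cdot\xi_p\\
&-\frac12\sum_{l=1}^{j-1}\binom jl\Big(\iint(\tilde f^{(l)}\tilde f^{(j-l)})(\tilde X)+\sigma^{(l)}\sigma^{(j-l)}\sum_{p\le n}|o_p|^2\Big).
\end{aligned}
$$
The first line consists of martingales, and the second vanishes for $j=1$. The Burkholder–Davis–Gundy inequality holds in $L^q$, $q\ge2$, with constant at most $Cq$. Together with Minkowski's inequality, it gives
$$
\|\mathcal L^{(j)}\|_{L^{2s/j}(\mathbb P_\theta)}\le(Cs)^{Cj}N^{j/2},\qquad1\le j\le s .
$$
The $j$th derivative of $\nu(\theta)\varphi(\theta,\sigma_\theta v(\tilde X_n))$ obeys the same bound.

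Differentiation under the expectation is allowed because, for fixed $y$, all these factors and $e^{\mathcal L}$ have moments of all orders under $\operatorname{Law}(Z)$, uniformly in $\theta$. Differentiating $s$ times produces at most $(s+1)!$ products, each with orders summing to $s$. Hölder's inequality proves (8).

Cut each axis into equal intervals of length at most $e^{-1}(Cm)^{-C}N^{-1/2}$. On each, use Fejér's rule with $m$ nodes, which is positive and exact for degree less than $m$. Taylor's formula and (8) with $s=m$, applied one coordinate at a time, give the result. ∎

*Proof of Theorem 1.* Let $E_\varphi$ and $E_1$ be the absolute errors in the numerator and denominator of Algorithm 1. On $\mathsf Y^n$,
$$
\bar\gamma_n(1)\,|\widehat\pi_n(\varphi)-\pi_n(\varphi)|\le4(E_\varphi+E_1).
$$
If $E_1\ge\bar\gamma_n(1)/2$, this follows from clipping. Otherwise it follows by subtracting the two ratios.

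Proposition 3 and Lemma 4, applied to $\varphi$ and to $1$, bound the integral of the right side by $CNe^{-m}$. The uniform Gaussian tails noted in Lemma 4 give $\mathbb P(Y_p\notin\mathsf Y)\le Ce^{-cm^2}$. Hence
$$
\mathbb E|\widehat\pi_n(\varphi)-\pi_n(\varphi)|\le CNe^{-m}.
$$
Each error is at most $2$. Summing over $n$ therefore bounds the expected maximal squared error by $CN^2e^{-m}\le\varepsilon^2$. Lemmas 2 and 4 give the costs. ∎

## Appendix B. Proof of Theorem 2

We may assume that $L$ is large. In this appendix $n\le L$ counts points $z_j=(t_j,x_j)$ of $\Omega=(0,1)^2$. Set $\vartheta=1/150$ and
$$
\bar n=\lceil L^{1-\vartheta}\rceil,\qquad D=\lceil L^{2\vartheta}\rceil,\qquad J=L^{3/4+5\vartheta},\qquad M=L^{1+3\vartheta}.
$$

### B.1 Expansion

With $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, the heat kernel of $A$ is
$$
p_t(x,x')=e^{at}\sum_{l\in\mathbb Z}\big(G_t(x-x'+2l)-G_t(x+x'+2l)\big).\tag{9}
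$$
Put $p(z,z')=p_{t-t'}(x,x')$ for $t>t'$, and $p(z,z')=0$ otherwise. The covariance of $Z$ is the bounded function
$$
\kappa(z,z')=\frac12\int_{|t-t'|}^1p_s(x,x')\,ds+\sum_j\frac{e^{-\lambda_j}}{2\lambda_j}e_j(x)e_j(x').\tag{10}
$$
Write $\ell(Z)$ as $\int_\Omega\psi\,dW$ plus a function of $Z_0$, and let $\chi(z)=\mathbb E[\ell(Z)Z(z)]$. Then:

- $\psi$ is a combination of the functions $1_{t<s_i}e^{-\lambda_j(s_i-t)}e_j(x)$, $j\le L$, and $p((s_i,\bar x_l),z)$;
- $\chi$ is a combination of the functions $e^{-\lambda_j|s_i-t|}e_j(x)$, $j\le L$, and $\kappa((s_i,\bar x_l),z)$.

In both cases the coefficients are bounded by $L^C$. Let $f_L(u)=\sum_{\omega\in\mathsf F}c_\omega e^{\mathrm i\omega u}$ be given by (F3).

**Lemma 5.** *We have*
$$
\mathbb Ee^{\ell(X)}=\sum_{n=0}^L\frac1{n!}\sum_{\omega\in\mathsf F^n}\int_{\Omega^n}F_n\,dz+O(e^{-2L}),
$$
*where*
$$
\begin{aligned}
F_n&=\mathcal G_n\prod_{j=1}^nc_{\omega_j}\Big(\psi(z_j)+\mathrm i\sum_l\omega_l\,p(z_l,z_j)\Big),\\
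\mathcal G_n&=\exp\Big(\tfrac12\mathbb E[\ell(Z)^2]+\mathrm i\sum_j\omega_j\chi(z_j)-\tfrac12\sum_{j,l}\omega_j\omega_l\kappa(z_j,z_l)\Big).
\end{aligned}
$$
*Moreover, $|\mathcal G_n|\le e^L$.*

*Proof.* Let $\mathcal E'$ be the density in (F1) with $f_L$ in place of $f$. The Itô isometry and Gronwall's lemma give
$$
\|\mathcal E_1-\mathcal E'_1\|_{L^2}\le C\sup_z\|(f-f_L)(Z(z))\|_{L^4}\le e^{-cL^2}.
$$
Picard iteration gives $\mathcal E_1'=\sum_nI_n(1)$, where $I_0=1$ and
$$
I_n(t)=\int_0^t\!\!\int_0^1I_{n-1}(s)f_L(Z(s,x))\,W(ds\,dx),\qquad\mathbb EI_n(1)^2\le C^n/n!.
$$
Since $\|e^{\ell(Z)}\|_{L^2}\le e^L$, replacing $\mathcal E_1$ by $\sum_{n\le L}I_n(1)$ costs $O(e^{-2L})$.

Gaussian integration by parts [20, §1.3] states that, for adapted square-integrable $h$,
$$
\mathbb E\Big[e^{\ell(Z)}\int_\Omega h\,dW\Big]=\int_\Omega\psi(z)\,\mathbb E[e^{\ell(Z)}h(z)]\,dz .
$$
It holds for any complex linear functional of $Z$ in place of $\ell$, with the corresponding $\psi$. Apply it to the outermost integral in $I_n(1)$ and expand $f_L(Z(z_n))$. This adds $\mathrm i\omega_nZ(z_n)$ to $\ell(Z)$, and hence adds $\mathrm i\omega_np(z_n,\cdot)$ to $\psi$.

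After $n$ applications we obtain $F_n$ integrated over $t_1<\dots<t_n$, with
$$
\mathcal G_n=\mathbb E\exp\Big(\ell(Z)+\mathrm i\sum_j\omega_jZ(z_j)\Big).
$$
This representation bounds $\mathcal G_n$. Symmetry of $F_n$ gives the factor $1/n!$. ∎

Let $\tau_j$ be the distance from $t_j$ to the nearest larger element of $\{t_1,\dots,t_n,s_0,s_1,s_2,1\}$, and put $w=\prod_j\tau_j^{-1/2}\ge1$. Then
$$
|F_n|\le e^{CL\log L}w,\qquad\int_{\Omega^n}w^{3/2}\,dz\le n!\,20^n.\tag{11}
$$
The first bound uses $p_t\le Ct^{-1/2}$. For the second, fix the order of the times and integrate the earliest first.

### B.2 Decomposition into Blocks

We use the parabolic metric $\operatorname{dist}(z,z')=\max(|t-t'|^{1/2},|x-x'|)$. A *box* of level $l$ is a cell of the grid with time step $4^{-l}$ and space step $2^{-l}$. Its *side* is $2^{-l}$, and it has eight children.

Call a configuration *regular* if no box of level $D$ contains more than $\bar n$ points. By a union bound, the other configurations have volume at most $2^n8^{-D\bar n}$. By (11) and Hölder's inequality, they contribute at most $\exp(CL\log L-cL^{1+\vartheta})$ in Lemma 5. We discard them.

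**Lemma 6.** *Up to a null set, the regular configurations are partitioned into at most $\exp(CJ\log L)$ cells, which can be listed at a cost of the same form. Each cell is specified by at most $CJ$ disjoint boxes $q$ of level at most $2D$, and by the numbers $n_q\ge1$ of points in them, with $\sum_qn_q=n$. The boxes of a cell are grouped into at most $CL^{3\vartheta}$ blocks such that:*

(i) *each block contains at most $9\bar n$ points;*

(ii) *if $q$ and $q'$ belong to different blocks, then $\operatorname{dist}(q,q')\ge\operatorname{side}(q)$.*

*Proof.* We refine the partition $\{\Omega\}$ by *splits*. A split replaces a box by its children and reveals how many points each contains. Every decision depends only on counts already revealed. The final counts determine all earlier ones, so the configurations leading to a given run form a cell. If there are at most $CJ$ splits, there are at most $(n+1)^{CJ}$ runs.

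*Step 1.* Split boxes containing more than $\bar n$ points until none remains. This takes at most $Dn/\bar n$ splits. List the resulting boxes as $Q_1,\dots,Q_B$, with sides $\delta_1\le\dots\le\delta_B$. Then $B\le CL^{3\vartheta}$ and $\delta_1\ge2^{-D}$.

*Step 2.* Choose powers of two $K\in[L^{1/4},2L^{1/4})$ and $K'\in(2L,4L]$. For $Q_b=I\times I'$, define on $\mathbb R^2$
$$
d_b(t,x)=\max\Big(\delta_b^{-2}\inf_{s\in I}|t-s|,\ \delta_b^{-1}\inf_{y\in I'}|x-y|\Big).
$$
For each $b$ in turn, do the following.

First split the occupied boxes meeting $\{d_b<1\}$ until their sides are at most $\delta_b/K$. This reveals the counts in the $K$ rings $\{(i-1)/K<d_b<i/K\}$, $1\le i\le K$. Choose a ring with at most $n/K$ points, and call it *light*.

Next split the occupied boxes of the light ring until their sides are at most $\delta_b/(KK')$. This reveals the counts in its $K'$ equal subrings. One of the middle $K'/2>n$ subrings is empty. Let $d_b^*$ be its central value, and set $\Gamma_b=\{d_b=d_b^*\}$.

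When $\operatorname{dist}(z,z')\le\delta_b$, we have $|d_b(z)-d_b(z')|\le\operatorname{dist}(z,z')/\delta_b$. Hence:

- every point is at distance at least $\delta_b/(2KK')$ from $\Gamma_b$;
- every point outside the light ring is at distance at least $\delta_b/(4K)$ from $\Gamma_b$.

*Step 3.* Split any occupied box whose distance to some $\Gamma_b$ is less than its side, until none remains. Such a box, of side $\delta$, contains a point within $2\delta$ of $\Gamma_b$. Therefore $\delta>\delta_b/(4KK')$, and the procedure stops before level $2D$.

*Number of splits.* Fix $b$ and a side $\delta$. The boxes of that side split on account of $b$ in Steps 2 and 3 lie within distance $\delta$ of $\{d_b\le1\}$. If $\delta\ge\delta_b/(8K)$, there are at most $CK^3$ of them. Otherwise each contains a point of the light ring, so there are at most $n/K$. The total is at most $CBD\,L^{3/4}\le CJ$.

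*Blocks.* On each final occupied box, every $d_b-d_b^*$ has constant sign. Assign the box to the first $b$ for which the sign is negative. A box inside $Q_{b'}$ is assigned to some $b\le b'$. Discard empty blocks.

A point of block $b$ lies in $\{d_b<1\}$, which is covered by nine boxes of side $\delta_b$. It also lies in some $Q_{b'}$ with $b'\ge b$, and this $Q_{b'}$ contains one of the nine boxes. So at most nine boxes $Q_{b'}$ are involved, which proves (i).

If $q$ and $q'$ belong to blocks $b\ne b'$, every segment between them crosses $\Gamma_{\min(b,b')}$. Step 3 then gives (ii). ∎

Fix a cell. By symmetry, its contribution in Lemma 5 is
$$
\Big(\prod_qn_q!\Big)^{-1}\sum_\omega\int_{\prod_qq^{n_q}}F_n\,dz.
$$
Each index $j$ now belongs to a definite box and block.

### B.3 Interaction between Blocks

We first move all interactions between blocks into an exponent. Write
$$
\psi(z_j)+\mathrm i\sum_l\omega_lp(z_l,z_j)=\xi_j^{\rm in}+\xi_j^{\rm out},
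$$
where $\xi_j^{\rm out}$ collects the terms with $l$ outside the block of $j$. Since $p\le C/\operatorname{dist}$, Lemma 6 gives $|\xi_j^{\rm out}|\le\Lambda:=L^C4^D$.

Let $\eta_j$ be uniform on the roots of unity of order $L^2$. Expanding the exponential gives
$$
\operatorname*{avg}_{\eta_j}\ \big(\xi_j^{\rm in}+\Lambda/\eta_j\big)e^{\eta_j\xi_j^{\rm out}/\Lambda}=\xi_j^{\rm in}+\xi_j^{\rm out}+O\Big(\frac{|\xi_j^{\rm in}|+\Lambda}{(L^2)!}\Big).
$$
Let $w_b$ be the weight $w$ formed from block $b$ alone. Up to an error $e^{-L^2}\prod_bw_b$, the function $F_n$ is therefore the average over $\eta$ of
$$
\widetilde F=\mathcal G_n\prod_jc_{\omega_j}\big(\xi_j^{\rm in}+\Lambda/\eta_j\big)e^{\eta_j\xi_j^{\rm out}/\Lambda}.
$$
The bound on $\mathcal G_n$ gives
$$
|\widetilde F|\le\exp(CL^{1+2\vartheta})\prod_bw_b .\tag{12}
$$

The variables of block $b$ are $(z_j,\omega_j,\eta_j)_{j\in b}$. Let $\mathsf m_b$ be their product measure: Lebesgue measure on the boxes, counting measure in $\omega$, and uniform probability in $\eta$. If the block has $n_b$ points, (11) gives
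$$
\int w_b\,d\mathsf m_b\le e^{Cn_b\log L}.\tag{13}
$$

Freeze the variables of all other blocks. Then
$$
\widetilde F=E_b\,F_b\,e^{\Psi_b},\qquad\Psi_b=\sum_{j\in b}\big(\omega_j\Phi_1(z_j)+\eta_j\Phi_2(z_j)\big),\tag{14}
$$
where
$$
\begin{aligned}
F_b&=\exp\Big(\mathrm i\sum_{j\in b}\omega_j\chi(z_j)-\tfrac12\sum_{j,l\in b}\omega_j\omega_l\kappa(z_j,z_l)\Big)\prod_{j\in b}c_{\omega_j}\big(\xi_j^{\rm in}+\Lambda/\eta_j\big),\\
\Phi_1(z)&=\sum_{l\notin b}\big(-\omega_l\kappa(z,z_l)+\mathrm i\Lambda^{-1}\eta_l\,p(z,z_l)\big),\\
\Phi_2(z)&=\mathrm i\Lambda^{-1}\sum_{l\notin b}\omega_l\,p(z_l,z).
\end{aligned}
$$
The factor $F_b$ depends only on block $b$. The factor $E_b$ does not depend on block $b$, and $|E_b|\le e^{L^C}\prod_{b'\ne b}w_{b'}$.

Let $\mathsf T_d$ be the Chebyshev polynomials. For a box $q$ of block $b$ and $d_1,d_2\ge0$, consider the two statistics
$$
\sum_{j:\,z_j\in q}\omega_j\mathsf T_{d_1}(\tilde t_j)\mathsf T_{d_2}(\tilde x_j),\qquad\sum_{j:\,z_j\in q}\eta_j\mathsf T_{d_1}(\tilde t_j)\mathsf T_{d_2}(\tilde x_j),
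$$
where tildes denote the affine map from $q$ to $[-1,1]^2$. Enumerate these statistics as $h_\iota$, and put $|\iota|=\sqrt{d_1}+\sqrt{d_2}$.

**Lemma 7.** *There is an explicit set $\mathcal M_b$ of at most $\exp(CJ^{1/5}M^{4/5})$ monomials in the $h_\iota$ with the following property. For every value of the frozen variables, some linear combination $\mathcal P$ of $\mathcal M_b$, with coefficients bounded by $e^{L^C}$, satisfies*
$$
|e^{\Psi_b}-\mathcal P|\le e^{-M}|e^{\Psi_b}|
$$
*throughout the domain of block $b$. The monomials have degree at most $L^C$ and involve only $|\iota|\le L^C$.*

*Proof.* Cauchy's estimate on the polydisc of radii $t/10$ and $\sqrt t/10$ gives
$$
|\partial_t^i\partial_x^jG_t(x)|\le C^{1+i+j}\,i!\,j!\;t^{-(1+2i+j)/2}e^{-cx^2/t}.
$$
Every argument in (9) has modulus at least $|x-x'|$. Sum over the images and use $t^{-s}e^{-cx^2/t}\le(Cs)^s\max(\sqrt t,|x|)^{-2s}$ for $s\ge1/2$. For derivatives in either argument, we obtain
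$$
|\partial_t^i\partial_x^jp(z,z')|\le C^{1+i+j}(i!\,j!)^2\operatorname{dist}(z,z')^{-1-2i-j}.\tag{15}
$$
Away from $z=z'$,
$$
\partial_t\kappa=-\tfrac12\big(p(z,z')-p(z',z)\big),\qquad(\partial_x^2+a)\kappa=-\tfrac12\big(p(z,z')+p(z',z)\big).
$$
On a box, $\partial_x\kappa$ is bounded by interpolation between $\kappa$ and $\partial_x^2\kappa$. So (15) also controls all derivatives of $\kappa$.

By Lemma 6(ii) and $\Lambda\ge4^D$, the functions $\Phi_1,\Phi_2$, rescaled from any box of block $b$ to $[-1,1]^2$, have derivatives bounded by $L^CC^{i+j}(i!\,j!)^2$. Composition with cosines preserves bounds of this form. Repeated integration by parts then shows that their Chebyshev coefficients are at most $L^Ce^{-c(\sqrt{d_1}+\sqrt{d_2})}$. Thus, for a fixed $c>0$ and uniformly in all variables,
$$
\Psi_b=\sum_\iota\beta_\iota h_\iota,\qquad|\beta_\iota|+|\beta_\iota h_\iota|\le L^Ce^{-c|\iota|},
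$$
where the $\beta_\iota$ depend only on the frozen variables.

Call $\iota$ a *head* index if $|\iota|\le C'\log L$, and a *tail* index otherwise. Choose $C'$ so large that $\sum_{\rm tail}|\beta_\iota h_\iota|e^{c|\iota|/2}\le1$ always holds.

There are at most $CJ\log^4L$ head indices. For each, replace $e^{\beta_\iota h_\iota}$ by a Taylor polynomial of degree $L^C$ with relative error at most $e^{-2M}$. This produces at most $\exp(CJ\log^5L)$ monomials.

Expand the tail exponential as $\sum_\alpha\prod_\iota(\beta_\iota h_\iota)^{\alpha_\iota}/\alpha_\iota!$, and keep the terms with $\sum_\iota\alpha_\iota|\iota|\le4M/c$. The remainder is at most
$$
e^{-2M}\exp\Big(\sum_{\rm tail}|\beta_\iota h_\iota|e^{c|\iota|/2}\Big)\le e^{1-2M},
$$
while the tail exponential has modulus at least $e^{-1}$.

At most $CJu^4$ tail indices have $|\iota|\le u$. For every $s>0$, the number of terms kept is therefore at most
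$$
e^{4sM/c}\prod_{\rm tail}(1-e^{-s|\iota|})^{-1}\le\exp(CsM+CJs^{-4}).
$$
Take $s=(J/M)^{1/5}$ and multiply the head and tail approximations. ∎

### B.4 Cubature for One Block

**Lemma 8.** *Fix any $C_1$. At cost $\exp(C\bar n\log L)$, one can construct a positive measure $\widehat{\mathsf m}_b$ on the domain of block $b$, with at most $2|\mathcal M_b|+2$ atoms, such that*
$$
\Big|\int h\,d\widehat{\mathsf m}_b-\int h\,d\mathsf m_b\Big|\le\exp(-L^{C_1})
$$
*for $h=1$, for $h=w_b$, and for every $h\in F_b\,\mathcal M_b$.*

*Proof.* **Coordinates.** Fix the frequencies $\omega_j$ and marks $\eta_j$, for which there are $L^{Cn_b}$ choices. The time *breakpoints* are $0$, $1$, the $s_i$ and the time endpoints of the boxes of the block. The space breakpoints are $0$, $1$, the $\bar x_l$ and the space endpoints of these boxes.

Cut the domain according to the order of the $t_j$ among themselves and the time breakpoints, and likewise in space. This gives $\exp(C\bar n\log L)$ pieces.

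If $t_1<\dots<t_l$ lie between consecutive breakpoints $t_0<t_*$, introduce coordinates $u_i\in(0,1)$ by
$$
t_*-t_i=u_i(t_*-t_{i-1}).
$$
Do the same in space. Each piece becomes $(0,1)^{2n_b}$. The Jacobian of the displayed substitution is $\prod_i(t_*-t_{i-1})$, and
$$
\tau_i\ge(1-u_{i+1})\,u_i\,(t_*-t_{i-1}),\qquad\text{with }u_{l+1}=0.
$$
Hence $w_b$ times the full Jacobian is at most $\prod_i(u_i(1-u_i))^{-1/2}$.

**Analyticity.** Move one $u_i$ in the complex disc of radius $\min(u_i,1-u_i)/L$. Every gap between consecutive coordinates or breakpoints is multiplied by a factor within $1/L$ of $1$. The same is then true of every nonnegative combination of gaps.

Such combinations include the moduli of all time differences, and of all spatial arguments in (9). The terms of (9) therefore keep their Gaussian decay. So $p$ continues analytically with the bound $C|t-t'|^{-1/2}$, and by (10), $\kappa$ continues analytically and stays bounded. The modes $j\le L$ in $\psi$ and $\chi$ also stay bounded. Each rescaled box coordinate moves by at most $2/L$, so the monomials are bounded by $e^{L^C}$.

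Consequently, each $h$ in the statement, multiplied by the Jacobian, is analytic on each such disc. It is bounded there by $e^{L^C}\prod_i(u_i(1-u_i))^{-1/2}$, evaluated at the centre.

**Quadrature.** Let $P=L^{C_2}$ for a large integer $C_2$. Discard $(0,e^{-P})$ and $(1-e^{-P},1)$. Cut the rest of $(0,1)$ into $O(LP)$ intervals, each of length at most $1/(4L)$ times its distance to $\{0,1\}$. Use Fejér's rule with $P$ nodes on each.

Suppose that a function is analytic on the discs above and bounded there by $(u(1-u))^{-1/2}$. Taylor expansion at the midpoints shows that this rule integrates it within $Ce^{-P/2}$. The rule also assigns a bounded integral to $(u(1-u))^{-1/2}$ itself.

Replacing one coordinate integral at a time, the tensor rule has error at most $e^{L^C-P/2}$, with $C$ independent of $C_2$. For large $C_2$, we obtain a positive measure with $\exp(C\bar n\log L)$ atoms and half the permitted error.

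**Recombination.** The constraints are the integrals of at most $2|\mathcal M_b|+2$ real functions, one of which is constant. While there are more atoms than constraints, find a null vector of the evaluation matrix. Move the weights along it until one of them vanishes. This preserves positivity and all the integrals. The cost is polynomial in the numbers of atoms and constraints, and $J^{1/5}M^{4/5}\le\bar n$.

The values of $h$ are needed only within $\exp(-L^C)w_b$, because the integral of $w_b$ is preserved. This accuracy takes $L^C$ operations per value: truncate the series in (9) and (10), and apply the rule above to the integral in (10). ∎

### B.5 Completion of the Proof

On each cell, we integrate $\widetilde F$ against $\bigotimes_b\widehat{\mathsf m}_b$ in place of $\bigotimes_b\mathsf m_b$.

**Error.** Make the replacement one block at a time. Fix the other variables and insert the polynomial of Lemma 7 into (14). Since its error is relative, (12) shows that $\widetilde F$ changes by at most
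$$
\exp(CL^{1+2\vartheta}-M)\prod_{b'}w_{b'} .
$$
By Lemma 8, the integrals of $E_bF_b\mathcal P$ against $\mathsf m_b$ and $\widehat{\mathsf m}_b$ differ by at most
$$
\exp(L^C-L^{C_1})\prod_{b'\ne b}w_{b'},
$$
where $C$ does not depend on $C_1$. Choose $C_1$ large.

The bound (13) holds for $\widehat{\mathsf m}_{b'}$ as well as for $\mathsf m_{b'}$. Integrating over the remaining blocks therefore costs a factor of at most $e^{CL\log L}$. Sum over blocks, cells and $n\le L$, and include the error from introducing $\eta$. The total is at most
$$
\exp\big(CL^{1+2\vartheta}-L^{1+3\vartheta}\big)\le e^{-2L}.
$$
Together with Lemma 5 and the discarded configurations, the error is less than $e^{-L}$.

**Cost.** There are $\exp(CJ\log L)$ cells. On each, constructing the block rules costs $\exp(CL^{1-\vartheta}\log L)$. Their product has at most
$$
\exp\big(CL^{3\vartheta}J^{1/5}M^{4/5}\big)=\exp\big(CL^{0.95+6.4\vartheta}\big)
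$$
atoms. At each atom, $\widetilde F$ is evaluated within $e^{-L^2}\prod_bw_b$ in $L^C$ operations. For $\vartheta=1/150$, each of the exponents $3/4+5\vartheta$, $1-\vartheta$ and $0.95+6.4\vartheta$ is less than $0.994$. This proves Theorem 2. ∎
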